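# Short proofs of lower and upper bounds on strong basins of attraction for sparse spike estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short, self-contained proofs of the two main results of Traonmilin, Aujol, Bénard and Leclaire on strong basins of attraction for sparse spike estimation. The lower bound follows from a polarization identity. The proof uses neither the Hessian of the objective nor an earlier convergence theorem, and it gives a larger radius. The upper bound follows from a single second moment. We also show by an example that the printed convergence rate needs a correction, and we prove the rate that the original estimates support.

## 1 Introduction

We wish to locate $k$ unit spikes in $\mathbb R^d$ from $m$ weighted Fourier measurements. For $\theta=(t_1,\dots,t_k)\in\mathbb R^{kd}$, let $\phi(\theta)=\sum_i\delta_{t_i}$. Given $\lambda>0$ and frequencies $\omega_1,\dots,\omega_m\in\mathbb R^d$, a measure $x$ is observed through

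$$
(Ax)_l=\frac{c(\omega_l)}{\sqrt m}\int e^{-j\langle\omega_l,t\rangle}\,dx(t),\qquad c(\omega)=\Big(1+\frac{\lambda^2\|\omega\|^2}{d}\Big)^{-1}, \tag{1}
$$

where $j^2=-1$ and $\|\cdot\|$ is the Euclidean norm. For some $\epsilon,R>0$, the true positions $\theta^*$ belong to

$$
\Theta_\epsilon=\{\theta:\ \|t_i-t_{i'}\|>\epsilon\text{ for }i\ne i',\ \ \|t_i\|\le R\text{ for all }i\}.
$$

The data $y=A\phi(\theta^*)$ are noiseless. The positions are estimated by the gradient descent

$$
\theta_{n+1}=\theta_n-\tau\nabla g(\theta_n),\qquad g(\theta)=\|A\phi(\theta)-y\|^2. \tag{2}
$$

Explicit regions where (2) converges were found in [2, 3]. Building on these works, Traonmilin, Aujol, Bénard and Leclaire gave a ball on which the convergence is linear [1, Theorem 3.2]. For one spike and random frequencies, they also bounded from above the size of the sets where $g$ is strongly convex [1, Theorem 4.1].

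Their first proof takes the stability of the iterates from the general theorem of [3]. It then bounds the Hessian of $g$ from below, using the calculus of generalized dipoles of [2]. Recent studies of related models [4, 5] also proceed through local convexity. Their second proof relies on subexponential moment estimates and Bernstein's inequality. Both results can be reached without these tools.

**Contributions**

- In Section 3, we prove the lower bound. The identity $2\operatorname{Re}\langle p,q\rangle=\|p\|^2+\|q\|^2-\|p-q\|^2$ gives one first-order inequality, which yields both stability and linear convergence. The isometry hypothesis is needed only from below, and for the convergence of (2) only at $\theta^*$.
- In Section 4, we prove the upper bound, with the constants of [1], from Markov's inequality.
- In Section 5, we show that the rate $1-\tau\xi$ printed in [1, Theorem 3.2] is false in general. The estimates of [1] give $1-\tau(1-\gamma)\xi$, where $\gamma$ is the isometry constant, and this is the rate we prove.

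The optimization ideas involved are known. Comparing a residual with its linearization goes back to the analysis of the Landweber iteration by Hanke, Neubauer and Scherzer [6]. De Hoop, Qiu and Scherzer [7] derive rates for that iteration from stability estimates, and Kindermann [8, proof of Lemma 2.7] uses the same expansion of the square as we do. The inequality we obtain is the quasi-strong convexity of Necoara, Nesterov and Glineur [9], and the decay of $g$ is Polyak's argument [10]. That only the direction $\theta-\theta^*$ matters was observed, for the Hessian, in [3]. Our contribution is to show that this route gives the explicit radius of [1] directly.

## 2 Tools

We only need three definitions, all from [1].

**Definition 2.1** (Kernel norm and coherence)**.** For finite signed measures, set

$$
\langle\pi,\pi'\rangle_h=\iint e^{-\|t-t'\|^2/(2\lambda^2)}\,d\pi(t)\,d\pi'(t'),\qquad \|\pi\|_h^2=\langle\pi,\pi\rangle_h .
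$$

A *dipole* is a measure $b\delta_t-b'\delta_{t'}$ with $b,b'\in\mathbb R$ and $\|t-t'\|\le\epsilon$. The kernel has *mutual coherence* $\mu$ if $|\langle\pi,\pi'\rangle_h|\le\mu\|\pi\|_h\|\pi'\|_h$ for any two dipoles whose supports are more than $\epsilon$ apart.

The absolute value does not change the condition of [1], because $-\pi$ is a dipole whenever $\pi$ is.

**Definition 2.2** (Restricted isometry property, RIP)**.** The operator $A$ has the RIP with constant $\gamma\in[0,1)$ if, for all $x=\phi(\theta)-\phi(\theta')$ with $\theta,\theta'\in\Theta_{\epsilon/2}$,

$$
(1-\gamma)\|x\|_h^2\le\|Ax\|^2\le(1+\gamma)\|x\|_h^2 .
$$

We call the left inequality the *lower RIP*.

**Definition 2.3** (Strong basin of attraction)**.** The ball $\Lambda_\beta=\{\theta:\|\theta-\theta^*\|<\beta\}$ is a *strong basin of attraction* if, for every small enough $\tau>0$ and every $\theta_0\in\Lambda_\beta$, the iterates (2) stay in $\Lambda_\beta$ and satisfy $\|\theta_n-\theta^*\|^2=O(r^n)$ for some $r\in[0,1)$.

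## 3 Lower bound on the radius of strong basins

The frequencies are arbitrary in this section.

**Theorem 3.1.** *Assume that $A$ has the lower RIP with constant $\gamma$ and that the kernel has mutual coherence $\mu$. Let $0<\xi<2(1-(k-1)\mu)/\lambda^2$ and*

$$
0<\beta\le\beta^*:=\frac{(1-\gamma)\big(\lambda(1-(k-1)\mu)-\lambda^3\xi/2\big)}{d}.
$$

*Then $\nabla g$ is Lipschitz on $\mathbb R^{kd}$, and $\Lambda_\beta$ is a strong basin of attraction.*

*More precisely, let $L$ be any Lipschitz constant of $\nabla g$ on $\Lambda_{2\beta}$, let $0<\tau\le1/L$, and put $r=1-\tau(1-\gamma)\xi$. For all $\theta_0\in\Lambda_\beta$ and $n\ge0$,*

$$
\|\theta_n-\theta^*\|^2\le r^n\|\theta_0-\theta^*\|^2,\qquad g(\theta_n)\le r^ng(\theta_0). \tag{3}
$$

*Whenever $\theta_n\in\Theta_{\epsilon/2}$, we also have*

$$
\|\phi(\theta_n)-\phi(\theta^*)\|_h^2\le\frac{g(\theta_0)-g(\theta^*)}{1-\gamma}\,r^n. \tag{4}
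$$

*Proof.* The proof is in Appendix A. □

The radius in [1, Theorem 3.2] is

$$
\beta_{\rm spikes}=\min\Big(\frac\epsilon4,\ \frac{\beta^*}{\sqrt{1+\gamma}\,\sqrt{1+(k-1)\mu}}\Big)\le\beta^*,
$$

and $L$ is there a Lipschitz constant on $\Lambda_{\epsilon/2}\supset\Lambda_{2\beta_{\rm spikes}}$. Taking $\beta=\beta_{\rm spikes}$ therefore recovers that basin with the same step sizes. The further assumption $\xi<L/2$ of [1] is not needed. Two points of the printed statement call for comment.

- **The rate.** Substituting inequality (60) of [1] into its inequality (59) gives the strong convexity constant $(1-\gamma)\xi$ rather than $\xi$. The resulting rate is our $r$. Section 5 shows that the factor $1-\gamma$ cannot be dropped.
- **The domain in (4).** For $\beta\le\epsilon/4$ the iterates are automatically $\epsilon/2$-separated. The condition for (4) then only asks that the spikes lie in the ball of radius $R$ on which the RIP is assumed. The proof in [1] assumes this too, through hypothesis 1 of its Theorem 3.1.

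**Remark 3.2** (Other normalizations)**.** Suppose that the coherence bound holds at separation $\epsilon/2$, as in [2, Theorem 3.1], and that $\Lambda_{\epsilon/4}\subset\Theta_{\epsilon/2}$. The hypotheses can then be used at every point of the basin, as they are in the proof of [1]. In this case $A$ may be any multiple, by a constant $N>0$, of the operator (1), and the conclusions of Theorem 3.1 hold for

$$
\beta\le\min\Big(\frac\epsilon4,\ \frac2N\sqrt{\frac{\lambda\beta^*}{d}}\Big). \tag{5}
$$

Since $\beta^*\le\lambda/d$, the second term is at least $2\beta^*/N$. The one change needed in the proof is given at the end of Appendix A.

## 4 Upper bound on the radius of strong convexity

Now let $k=1$ and $\theta^*=0$. As in [1], the $\omega_l$ are independent with density $\kappa\,c(\omega)^{-2}\varphi(\omega)$, where $\varphi$ is the density of $\mathcal N(0,\lambda^{-2}I)$. The normalizing constant $\kappa$ is written $D_c(\lambda)/D(\lambda)$ in [1]. It is at most $1$ because $c\le1$.

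Fix a unit vector $u\in\mathbb R^d$ and $\xi>0$. Let $P_m(s)$ be the probability that $g$ is $\xi$-strongly convex on the segment $[0,su]$.

**Theorem 4.1.** *For all $s>0$ and $m\ge1$,*

$$
P_m(s)\le\frac{4}{\lambda^4\xi^2}\Big[\kappa^2\Big(1-\frac{s^2}{\lambda^2}\Big)^2+\frac3m\Big]. \tag{6}
$$

*In particular, there are $s>0$ and $m_0\in\mathbb N$ such that, for all $m\ge m_0$,*

$$
s^2\le\lambda^2\Big(1-\frac{8\sqrt2}{\kappa\sqrt m}\Big)\qquad\text{and}\qquad P_m(s)\le\frac1e. \tag{7}
$$

*Proof.* The proof is in Appendix B. □

Statement (7) is exactly [1, Theorem 4.1]. The constant $8\sqrt2$ plays no special role: for any fixed $C$, inequality (6) gives $P_m(s)=O(1/m)$ at $s^2=\lambda^2(1-C/\sqrt m)$. The exponential tail bounds of [1] are thus unnecessary for this theorem. They are also used there for a separate one-spike estimate, Lemma 4.7, which we do not treat.

## 5 An example on the convergence rate

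We show that [1, Theorem 3.2] fails with the rate $1-\tau\xi$. Take $k=1$, $d=m=2$, $\lambda=\epsilon=R=1$, $\theta^*=0$, $\omega_1=(1,0)$ and $\omega_2=(0,\frac14)$. Coherence plays no role when $k=1$, and

$$
g(z)=\tfrac49(1-\cos z_1)+\big(\tfrac{32}{33}\big)^2\big(1-\cos\tfrac{z_2}4\big).
$$

For $x=\delta_t-\delta_{t'}$ and $z=t-t'$ with $\|z\|\le2$, we have

$$
\tfrac1{100}\|z\|^2\le\|Ax\|^2=g(z)\le\tfrac29\|z\|^2,\qquad \tfrac25\|z\|^2\le\|x\|_h^2=2\big(1-e^{-\|z\|^2/2}\big)\le\|z\|^2 .
$$

Here we used $w^2/3\le1-\cos w\le w^2/2$ for $|w|\le2$, and the concavity of $w\mapsto 1-e^{-w}$. Hence the RIP holds with $\gamma=0.99$.

The gradient is Lipschitz with $L=4/9$. So $\xi=1/5$ meets the condition $\xi<\min(2,L/2)$ of [1], and $\beta_{\rm spikes}>0$. Start from $\theta_0=(0,w)$ with $w>0$ arbitrarily small. For $0<\tau\le1/L$, the second coordinate of $\theta_1$ is at least $(1-\tau/16)w$. Therefore

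$$
\|\theta_1\|^2\ge(1-\tau/8)\|\theta_0\|^2>(1-\tau\xi)\|\theta_0\|^2,
$$

which contradicts inequality (26) of [1].

## 6 Conclusion

The lower bound of [1] needs only a lower bound on the derivative of $A\phi$ at $\theta^*$ and an upper bound on its second derivative. The upper bound needs only the second moment of the curvature of $g$ at one point. The factor $1/d$ in the radius comes entirely from Lemma A.1(i) below. Removing it for random frequencies, as conjectured in [1], calls for a sharper form of that estimate.

## A Proof of Theorem 3.1

The function $g$ is a finite sum of sinusoids. Its second derivatives are therefore bounded, and $\nabla g$ is Lipschitz. Put

$$
\Phi=A\phi,\qquad a=\frac{\sqrt{(1-\gamma)(1-(k-1)\mu)}}{\lambda},\qquad M=\frac d{\lambda^2},\qquad\sigma=(1-\gamma)\xi,
$$

so that $M\beta^*/\lambda=a^2-\sigma/2$ and $r=1-\tau\sigma$.

The first two estimates below correspond to Bounds 2 and 1 in [1, Appendix B]. We derive them from the definitions.

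**Lemma A.1.** *Let $u=(u_1,\dots,u_k)\in\mathbb R^{kd}$ be a unit vector. Then*

*(i) $\|\partial_u^2\Phi(\theta)\|\le M$ for all $\theta\in\mathbb R^{kd}$;*

*(ii) $\|\partial_u\Phi(\theta)\|\ge a$ for all $\theta\in\Theta_\epsilon$;*

*(iii) $2a\le1/\lambda$.*

*Proof.* (i) The $l$-th coordinate of $\sqrt m\,\partial_u^2\Phi(\theta)$ has modulus at most $c(\omega_l)\sum_i\langle\omega_l,u_i\rangle^2\le c(\omega_l)\|\omega_l\|^2\le M$.

(ii) By continuity, we may assume $\|t_i\|<R$ for all $i$. For small $\eta>0$ we then have $\theta+\eta u\in\Theta_\epsilon$, and the dipoles $\pi_i=\delta_{t_i+\eta u_i}-\delta_{t_i}$ are more than $\epsilon$ apart. Thus $|\langle\pi_i,\pi_{i'}\rangle_h|\le\frac\mu2(\|\pi_i\|_h^2+\|\pi_{i'}\|_h^2)$ for $i\neq i'$. With the lower RIP, this gives

$$
\|\Phi(\theta+\eta u)-\Phi(\theta)\|^2\ge(1-\gamma)\Big\|\sum_i\pi_i\Big\|_h^2\ge\lambda^2a^2\sum_i\|\pi_i\|_h^2=2\lambda^2a^2\sum_i\Big(1-e^{-\eta^2\|u_i\|^2/(2\lambda^2)}\Big).
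$$

Divide by $\eta^2$ and let $\eta\to0$.

(iii) Square (ii) and sum over the $d$ coordinate directions of $t_1$. Since $w/(1+w)^2\le1/4$ for $w\ge0$,

$$
da^2\le\frac1m\sum_lc(\omega_l)^2\|\omega_l\|^2\le\frac d{4\lambda^2}. \qquad\square
$$

**The key inequality.** Let $\theta=\theta^*+su$ with $\|u\|=1$ and $0\le s<\beta$. Put

$$
G=\nabla g(\theta),\qquad p=\Phi(\theta)-\Phi(\theta^*),\qquad q=s\,\partial_u\Phi(\theta).
$$

Taylor's formula at $\theta$ and (i) give $\|p-q\|\le Ms^2/2$. Estimate (ii) at $\theta^*$ and (i) give $\|q\|\ge s(a-Ms)$. This lower bound is nonnegative, since $Ms\le\lambda a^2\le a/2$. By (iii),

$$
\|q\|^2-\|p-q\|^2\ge s^2(a^2-2aMs)\ge s^2\Big(a^2-\frac{M\beta^*}{\lambda}\Big)=\frac\sigma2s^2. \tag{8}
$$

Polarization now yields

$$
\langle G,\theta-\theta^*\rangle=2\operatorname{Re}\langle p,q\rangle=\|p\|^2+\|q\|^2-\|p-q\|^2\ \ge\ g(\theta)+\frac\sigma2s^2. \tag{9}
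$$

**One descent step.** The rest is the standard computation, also used in [1]. Let $\theta^+=\theta-\tau G$. Since $\nabla g(\theta^*)=0$, we have $\tau\|G\|\le s$, so $\theta^+\in\Lambda_{2\beta}$. The Lipschitz bound on this ball gives

$$
0\le g(\theta^+)\le g(\theta)-\tau\|G\|^2+\frac{L\tau^2}2\|G\|^2\le g(\theta)-\frac\tau2\|G\|^2. \tag{10}
$$

Expanding the square and using (9), then (10), we get

$$
\|\theta^+-\theta^*\|^2\le(1-\tau\sigma)s^2-2\tau\Big(g(\theta)-\frac\tau2\|G\|^2\Big)\le rs^2 .
$$

In particular $0\le r<1$ and $\theta^+\in\Lambda_\beta$.

Inequality (9) also gives $g(\theta)\le s\|G\|-\sigma s^2/2\le\|G\|^2/(2\sigma)$. By (10), it follows that $g(\theta^+)\le r\,g(\theta)$.

Induction proves (3). The lower RIP and $g(\theta^*)=0$ then give (4). □

*Proof of Remark 3.2.* Now (i) holds with $M=Nd/\lambda^2$, and the proof of (ii) applies at every point of $\Theta_{\epsilon/2}\supset\Lambda_{\epsilon/4}$. Hence $\|q\|\ge as$, and the left side of (8) is at least $s^2(a^2-M^2s^2/4)$. Since $a^2-\sigma/2=d\beta^*/\lambda^3$, this is at least $\sigma s^2/2$ under (5). Estimate (iii) is not used, and the rest is unchanged. □

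## B Proof of Theorem 4.1

Put $Z_l=\langle\omega_l,u\rangle$. Then $g(su)=\frac2m\sum_lc(\omega_l)^2(1-\cos sZ_l)$, so

$$
Q:=\frac{d^2}{ds^2}\,g(su)=\frac2m\sum_lX_l,\qquad X_l=c(\omega_l)^2Z_l^2\cos sZ_l .
$$

Let $Z\sim\mathcal N(0,\lambda^{-2})$. The weight $c^2$ cancels against the density of $\omega_l$. Differentiating $\mathbb E\cos sZ=e^{-s^2/(2\lambda^2)}$ twice gives the mean, and $c^4\le c^2$ bounds the second moment:

$$
\mathbb EX_l=\kappa\,\mathbb E[Z^2\cos sZ]=\frac\kappa{\lambda^2}\Big(1-\frac{s^2}{\lambda^2}\Big)e^{-s^2/(2\lambda^2)},\qquad \mathbb EX_l^2\le\kappa\,\mathbb EZ^4\le\frac3{\lambda^4}.
$$

If $g$ is $\xi$-strongly convex on $[0,su]$, then $Q\ge\xi$. By Markov's inequality and independence,

$$
P_m(s)\le\frac{\mathbb EQ^2}{\xi^2}\le\frac4{\xi^2}\Big[(\mathbb EX_1)^2+\frac{\mathbb EX_1^2}m\Big],
$$

which proves (6).

For (7), choose an integer $m_0>\max\big(128/\kappa^2,\ 524e/(\lambda^4\xi^2)\big)$, and define $s>0$ by $s^2=\lambda^2\big(1-8\sqrt2/(\kappa\sqrt{m_0})\big)$. For $m\ge m_0$ the first inequality of (7) holds, and (6) gives

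$$
P_m(s)\le\frac{4(128+3)}{\lambda^4\xi^2m_0}\le\frac1e. \qquad\square
$$

## References

[1] Traonmilin, Y., Aujol, J.-F., Bénard, P.-J., Leclaire, A.: On strong basins of attractions for non-convex sparse spike estimation: upper and lower bounds. J. Math. Imaging Vision **66** (2024)

[2] Traonmilin, Y., Aujol, J.-F.: The basins of attraction of the global minimizers of the non-convex sparse spike estimation problem. Inverse Problems **36**(4), 045003 (2020). arXiv:1811.12000

[3] Traonmilin, Y., Aujol, J.-F., Leclaire, A.: The basins of attraction of the global minimizers of non-convex inverse problems with low-dimensional models in infinite dimension. Information and Inference (2022). arXiv:2009.08670

[4] Michelena, S., Ferreira Da Costa, M., Picheral, J.: Local geometry of least squares for unmixing signals with parameter-dependent dictionaries. arXiv:2605.00585 (2026)

[5] Kalra, M., Ferreira Da Costa, M., Lee, K.: Characterization of the basin of convexity for multi-snapshot spike deconvolution via variable projection. arXiv:2607.09593 (2026)

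[6] Hanke, M., Neubauer, A., Scherzer, O.: A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. Numer. Math. **72**, 21–37 (1995)

[7] de Hoop, M.V., Qiu, L., Scherzer, O.: Local analysis of inverse problems: Hölder stability and iterative reconstruction. Inverse Problems **28**(4), 045001 (2012)

[8] Kindermann, S.: Convergence of the gradient method for ill-posed problems. arXiv:1606.00274 (2016)

[9] Necoara, I., Nesterov, Yu., Glineur, F.: Linear convergence of first order methods for non-strongly convex optimization. Math. Program. **175**, 69–107 (2019). arXiv:1504.06298

[10] Polyak, B.T.: Gradient methods for the minimisation of functionals. USSR Comput. Math. Math. Phys. **3**(4), 864–878 (1963)
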